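\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{desideratum}{Desideratum}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Proj}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\title{How to prove that slowly vanishing Halpern converges:\\
A truncation perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern iteration with stepsize $1/\log(k+3)$ converges to the fixed point
closest to its anchor, and a backpropagation window of polylogarithmic length
suffices to differentiate it. \citet{pethick2026}, who proposed this schedule
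for recurrent-depth models, obtains the convergence from Wittmann's theorem.
We prove the full statement from first principles in about a page. Unrolling
only the last steps of the forward pass shows that each late iterate is an
exact equilibrium for a nearly correct anchor, and Cauchy--Schwarz then
identifies the limit.
\end{abstract}

\section{Introduction}
A recurrent-depth model loops one block over a latent state and adds the
encoded query back at every pass \citep{geiping2025}. \citet{pethick2026}
identified this input injection with Halpern iteration. The main guarantee of
that work, its Proposition~4.2, says that a logarithmically decaying injection
weight achieves two things: the state converges to the fixed point nearest the
query, and the last few passes determine its derivative up to a small error.

The two halves come at very different prices. The derivative bound is a short
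calculation. Convergence is imported from \citet{wittmann1992}, whose theorem
must also handle fast schedules such as $1/(k+2)$, for which the iteration has
a long memory. The logarithmic schedule was chosen to make the memory short,
so it is natural to ask:
\begin{center}
\itshape Does the short memory that justifies truncated backpropagation\\
also explain why the forward pass converges?
\end{center}

It does, in two moves. First, the iteration forgets faster than the stepsize
changes, so its steps are small \emph{relative to the stepsize}. Second, such a
step can be absorbed into a small change of the query. The recurrence then
becomes an equation in a single iterate, in which we can pass to the limit.

\paragraph{Contributions}
The statement is Pethick's. This note supplies the following.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textit{An elementary proof.}
We prove Proposition~\ref{prop:main} with its original hypotheses and
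constants. Convergence takes one telescoping sum, Cauchy--Schwarz and
Bolzano--Weierstrass. We use no fixed-point theorem, no convergence lemma for
real sequences, and no facts about projections or convexity of the fixed-point
set.
\item \textit{The size of the remaining bias.}
The same equation gives the exact first-order behavior of the fixed-point
residual for every nonexpansive operator with a fixed point
(Corollary~\ref{cor:bias}).
\end{enumerate}

\section{Related work}
\label{sec:related}

\paragraph{Asymptotic regularity}
The standard convergence proof goes back to \citet{wittmann1992}; see also
\citet{xu2002}, \citet[Theorem~30.1]{bauschke2017}, its formalization by
\citet{bai2026}, and the recent analysis of \citet{bot2024}. A first recursion
shows that the steps vanish. The variational inequality of the projection then
bounds the limit superior of an inner product, and this bound drives a second
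recursion for the squared distance to the projection. We keep Wittmann's first
recursion and its telescoping. Stopping it at a suitable window makes the
second recursion unnecessary. The short arguments of \citet{sabach2017} and
\citet[Proposition~1]{chen2026} also rest on a recursion of the first kind,
which they use to bound the residual.

\paragraph{Following the equilibria}
\citet{halpern1967} and \citet{lions1977} construct the equilibrium of each
fixed stepsize by Banach's theorem and show that the iterates track these
equilibria, which converge by a theorem of \citet{browder1967}. Windows on
which the stepsize is nearly constant already occur in Halpern's paper. Our
last step is the classical argument for Browder's theorem, but we run it on
the iterates themselves, so there is no auxiliary curve to construct or track.

\paragraph{Hierarchical fixed-point problems}
The closest precedent is the analysis of two-parameter schemes by
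\citet{mainge2007}, \citet{cianciaruso2009} and \citet{marino2011}. The idea of
dividing the step by a stepsize and passing to the limit in a variational
inequality comes from this line of work. There the quotient is controlled by
applying a convergence lemma for real sequences to a rescaled recursion. Our
observation is that, for the logarithmic schedule, it can be read off from the
truncation bound and $\log(K/2)\sim\log K$.

\section{Problem and desiderata}
We work in the setting of \citet{pethick2026}. Let $\cH$ be a
finite-dimensional real Hilbert space, and let $\T_\theta:\cH\to\cH$ be
\emph{nonexpansive}, meaning that
$\|\T_\theta(x)-\T_\theta(y)\|\le\|x-y\|$ for all $x,y$. A recurrence turns a
query $u\in\cH$ and an initial state $z^0\in\cH$ into states
$z^1,z^2,\dots$. That work asks for three properties.

\begin{desideratum}[Existence]
The set $\cC_\theta:=\{z:\T_\theta(z)=z\}$ has at least one element, and is
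allowed to have many.
\end{desideratum}

\begin{desideratum}[Selection]
Whatever $z^0$ is, the states converge to $\Proj_{\cC_\theta}(u)$, the point
of $\cC_\theta$ nearest to $u$.
\end{desideratum}

Existence and uniqueness of this nearest point will come out of the proof. For
the last property, write $(\partial_\theta z^K)_{\mathrm{TBPTT}(H)}$ for the
derivative of $z^K$ computed as if $z^{K-H}$ did not depend on $\theta$.
Derivatives are measured in operator norm.

\begin{desideratum}[Short window]
Some $H\le K$ that is at most polynomial in $\log K$ and $\log(1/\varepsilon)$
brings the truncated derivative within $\varepsilon$ of $\partial_\theta z^K$.
\end{desideratum}

\section{Halpern iteration with a short memory}
The recurrence under study is
\begin{equation}
\boxed{\;z^{k+1}=\beta_ku+(1-\beta_k)\T_\theta(z^k),
\qquad \beta_k:=\frac1{\log(k+3)}.\;}
\tag{Halpern}\label{eq:halpern}
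\end{equation}
Logarithms are natural, so $\beta_k\in(0,1)$ decreases to zero.
Appendix~\ref{app:proofs} contains complete proofs of everything stated below.

\subsection{Selection and truncation}

\begin{proposition}[{Logarithmic-step Halpern;
\citealp[Proposition~4.2]{pethick2026}}]
\label{prop:main}
Let $\T_\theta$ be nonexpansive with $\cC_\theta\ne\varnothing$, and let
$(z^k)$ follow \eqref{eq:halpern} from arbitrary $u,z^0\in\cH$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{Selection.} The iterates converge to $\Proj_{\cC_\theta}(u)$.
\item \emph{Short window.} Assume also that $(\theta,z)\mapsto\T_\theta(z)$ is
differentiable at each $(\theta,z^k)$, with
$\|\partial_\theta\T_\theta(z^k)\|\le M$, and that neither $u$ nor $z^0$
depends on $\theta$. Whenever $0\le H<K$,
\begin{equation}
\big\|\partial_\theta z^K-(\partial_\theta z^K)_{\mathrm{TBPTT}(H)}\big\|
\le M\log(K+2)\exp\!\Big(-\frac{H}{\log(K+2)}\Big).
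\label{eq:tbptt}
\end{equation}
In particular, for fixed $M$, error $\varepsilon$ is reached with
$H=O(\log K\,[\log\log K+\log(1/\varepsilon)])$.
\end{enumerate}
\end{proposition}

\paragraph{Every iterate is an equilibrium}
Subtracting the step $z^{k+1}-z^k$ from both sides of \eqref{eq:halpern} gives
\begin{equation}
z^k=\beta_ku^k+(1-\beta_k)\T_\theta(z^k),
\qquad\text{where}\qquad
u^k:=u-\frac{z^{k+1}-z^k}{\beta_k}.
\label{eq:equilibrium}
\end{equation}
So $z^k$ is exactly at rest under the fixed stepsize $\beta_k$ once the query
is replaced by the \emph{effective query} $u^k$. The only estimate needed for
(i) is $u^k\to u$. Unrolling $H$ steps bounds $\|u^K-u\|$ by a truncation error
of the form \eqref{eq:tbptt}, plus a multiple of the relative change of the
stepsize over the window. Both vanish for $H\approx K/2$.
Table~\ref{tab:routes} compares this with the earlier routes.

\begin{table}[t]
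\centering\small
\begin{tabular}{@{}p{0.23\linewidth}p{0.29\linewidth}p{0.41\linewidth}@{}}
\toprule
Route & Recursions & Further tools\\
\midrule
Asymptotic regularity & Steps, then distance to $\Proj_{\cC_\theta}(u)$
 & Convexity of $\cC_\theta$, projection theorem, limit argument for the
   second recursion\\
Following equilibria & Distance to the equilibria
 & Banach's theorem, auxiliary curve\\
Hierarchical & Rescaled steps
 & Convergence lemma for real sequences\\
This note & Steps, telescoped once & None\\
\bottomrule
\end{tabular}
\caption{What each route to Proposition~\ref{prop:main}(i) needs, beyond the
boundedness and subsequence arguments common to all of them.}
\label{tab:routes}
\end{table}

\paragraph{Tradeoff}
The saving comes from the slow schedule, and it persists in infinite dimension
(Appendix~\ref{app:infinite}). We do not reprove Wittmann's theorem for all of
its schedules, because $u^k\to u$ can fail for $\beta_k=1/(k+2)$. With that
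stepsize, $\T_\theta(z)=-z$ on $\mathbb R$ and $u=z^0=1$, every odd $k$ has
$z^k=0$ and $z^{k+1}=\beta_k$, so $u^k=0$.

\subsection{The bias at finite depth}
Equation~\eqref{eq:equilibrium} also shows how far a finite forward pass is
from a fixed point.

\begin{corollary}[Residual asymptotics]
\label{cor:bias}
Under the hypotheses of Proposition~\ref{prop:main}(i),
\[
\log(k+3)\,\big(z^k-\T_\theta(z^k)\big)\longrightarrow u-\Proj_{\cC_\theta}(u).
\]
\end{corollary}

Unless the query is already a fixed point, the residual is therefore of exact
order $1/\log k$, even when $\T_\theta$ is a contraction.

\section{Perspective}
Selection and truncated backpropagation have a common cause: the iteration
forgets its past before the stepsize has had time to change. For the same
reason, the state at depth $k$ carries the bias of the current stepsize, which
decays very slowly. Can a different recurrence keep a polylogarithmic window
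while its residual decays polynomially in the depth?

\section*{AI use statement}
This note was written by an AI system. The proofs have not been checked in a
proof assistant.

\clearpage
\appendix
\section{Proofs and supplementary results}
\label{app:proofs}
Write $\T=\T_\theta$ and $\cC=\cC_\theta$. The first two subsections are the
entire proof of Proposition~\ref{prop:main}.

\subsection{Closest-point selection}
\label{app:selection}

\begin{proof}[Proof of Proposition~\ref{prop:main}(i)]
Take a closed ball centered at a fixed point and containing $u$ and $z^0$, and
let $D$ be its diameter. The ball is convex and $\T$ maps it into itself, so
it contains every $z^k$ and $\T z^k$.

\emph{The effective query tends to $u$.}
Let $d_k:=\|z^{k+1}-z^k\|\le D$. Two consecutive updates differ by
\[
z^{k+1}-z^k
=(1-\beta_k)(\T z^k-\T z^{k-1})+(\beta_{k-1}-\beta_k)(\T z^{k-1}-u),
\]
so $d_k\le(1-\beta_k)d_{k-1}+D(\beta_{k-1}-\beta_k)$. Apply this for
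$K-H<k\le K$, where $H:=\lfloor K/2\rfloor$. Each factor $1-\beta_k$ is at most
$e^{-\beta_K}<1$ and the differences telescope, which gives
$d_K\le De^{-H\beta_K}+D(\beta_{K-H}-\beta_K)$. Hence the effective query of
\eqref{eq:equilibrium} satisfies
\[
\|u^K-u\|=\frac{d_K}{\beta_K}
\le D\log(K+3)\,e^{-H/\log(K+3)}
+D\Big(\frac{\log(K+3)}{\log(K-H+3)}-1\Big)
\longrightarrow0 .
\]

\emph{Passing to the limit.}
For every $c\in\cC$, equation \eqref{eq:equilibrium}, Cauchy--Schwarz and
$\|\T z^k-c\|\le\|z^k-c\|$ give
$\|z^k-c\|^2\le\beta_k\langle u^k-c,z^k-c\rangle+(1-\beta_k)\|z^k-c\|^2$,
that is,
\begin{equation}
\|z^k-c\|^2\le\langle u^k-c,\,z^k-c\rangle .
\label{eq:angle}
\end{equation}
Let $p$ be the limit of any convergent subsequence of $(z^k)$. Along it,
\eqref{eq:equilibrium} becomes $p=\T p$, and \eqref{eq:angle} becomes
$\|p-c\|^2\le\langle u-c,p-c\rangle$. Therefore, for every $c\in\cC$,
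\[
\|u-p\|^2=\|u-c\|^2-2\langle u-c,p-c\rangle+\|p-c\|^2
\le\|u-c\|^2-\|p-c\|^2 .
\]
So $p$ is the unique point of $\cC$ nearest to $u$. The bounded sequence
$(z^k)$ has no other cluster point, and by Bolzano--Weierstrass it converges
to this one.
\end{proof}

\subsection{Truncated backpropagation}
This is the usual geometric series, which \citet[Lemma~A.1]{pethick2026} uses
for a fixed stepsize. It applies directly here because only the smallest
stepsize before depth $K$ matters.

\begin{proof}[Proof of Proposition~\ref{prop:main}(ii)]
Let $\ell:=\log(K+2)$, $A_k:=(1-\beta_k)\partial_z\T(z^k)$ and
$B_k:=(1-\beta_k)\partial_\theta\T(z^k)$. A derivative of a nonexpansive map
has norm at most one, so $\|A_k\|\le1-1/\ell$ and $\|B_k\|\le M$ for $k<K$. By
the chain rule,
$\partial_\theta z^K=\sum_{i=0}^{K-1}A_{K-1}\cdots A_{i+1}B_i$.
Truncation drops the terms with $i<K-H$, which contain $j=K-1-i\ge H$ factors
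$A_k$. The error is thus at most
\[
M\sum_{j\ge H}(1-1/\ell)^j=M\ell\,(1-1/\ell)^H\le M\ell\,e^{-H/\ell},
\]
which is \eqref{eq:tbptt}. This is at most $\varepsilon$ once
$H\ge\ell\log(M\ell/\varepsilon)$. If no such $H$ is below $K$, the window
$H=K$ has no error at all.
\end{proof}

\subsection{Residual asymptotics}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
By \eqref{eq:equilibrium}, $(z^k-\T z^k)/\beta_k=u^k-\T z^k$. We have shown
that $u^k\to u$, and continuity gives $\T z^k\to\Proj_{\cC}(u)$.
\end{proof}

\subsection{Infinite dimension}
\label{app:infinite}
Proposition~\ref{prop:main} holds, with convergence in norm, in every real
Hilbert space. Finite dimension served only to ensure that each subsequence of
$(z^k)$ has a further subsequence converging in norm. To recover this, use
boundedness to extract a weakly convergent one, $z^k\rightharpoonup p$, and
follow the standard demiclosedness argument. By \eqref{eq:equilibrium},
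$z^k-\T z^k\to0$, so $\|z^k-\T p\|\le\|z^k-p\|+o(1)$ and
\[
\|p-\T p\|^2+2\langle z^k-p,\,p-\T p\rangle
=\|z^k-\T p\|^2-\|z^k-p\|^2\le o(1).
\]
The inner product tends to zero along the subsequence, so $p\in\cC$. Now
\eqref{eq:angle} with $c=p$ gives
$\|z^k-p\|^2\le\langle u^k-p,z^k-p\rangle\to0$ along it, as required.

\end{document}
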